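# Sample complexity of data-driven tuning of multiple hyperparameters with few linear barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

A single model hyperparameter can be tuned from $O(\log B/\varepsilon^2)$ tasks whenever the utility of each task oscillates at most $B$ times. This principle underlies the framework of Balcan, Nguyen and Sharma, and it needs no formula for the utility. Its extensions to several hyperparameters do need one: they assume a semi-algebraic description and pay for the number of trained weights. We ask whether counting peaks is still enough for $p$ hyperparameters, and show that the answer depends on how peaks are counted. If they are counted as local maxima, as components of level sets, or line by line, then no finite number of tasks suffices, already for $p=2$. Suppose instead that each task has at most $B$ good configurations that are pairwise separated by a barrier on the segment between them. Then $O((p+p^2\log B)/\varepsilon^2)$ tasks suffice, with no regularity beyond upper semicontinuity. The bound is independent of the size of the model and optimal for every fixed $p$. It holds although the pseudo-dimension can be infinite and empirical risk minimization can fail. For objectives with $N$ quasi-concave pieces, the exact order is $\Theta(p\log(2N)/\varepsilon^2)$.

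## 1 Introduction

In data-driven tuning, we sample tasks from an unknown distribution and choose hyperparameters to reuse on future tasks. The weights are trained anew on each task. Balcan, Nguyen and Sharma (2025) formalize this through the class $\mathcal U=\{u_\alpha\mid\alpha\in\mathcal A\}$, where

$$u_\alpha(x)=u_x^*(\alpha)=\max_{w\in\mathcal W}f_x(\alpha,w).$$

Here $x$ is a task, $w\in\mathbb R^d$ is the weight vector, and $f_x$ is the parameter-dependent dual function. For a scalar $\alpha$, they bound the oscillations of $u_x^*$ and deduce a bound on the pseudo-dimension of $\mathcal U$.

One of their results uses no algebra at all. If $f_x$ is constant on each of $N$ connected pieces, then $O(\log N/\varepsilon^2)$ tasks suffice, whatever the shape of the pieces and however large $d$ is. The reason is that connectedness survives the maximization over $w$. This suggests a question.

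> Is there a way to count the peaks of a single task's landscape, with no reference to a formula, that survives training and guarantees that *several* hyperparameters can be tuned?

Pseudo-dimension suggests a negative answer, since indicators of convex sets in the plane already make it infinite. We show that the answer is positive. Call two configurations of utility at least $t$ *separated* if the utility falls below $t$ somewhere on the segment joining them. The *barrier number* is the largest number of pairwise separated configurations at any level $t$. For one hyperparameter it agrees with the number of oscillations up to a constant factor.

**Our contributions.**

- Our main result is that $O((p+p^2\log B+\log(1/\delta))/\varepsilon^2)$ tasks suffice if every $u_x^*$, or every $f_x$, has barrier number at most $B$ (Theorem 5.1). The tuner does not need to know $B$.
- If $f_x$ has $N$ quasi-concave pieces, the worst-case sample complexity is $\Theta((p\log(2N)+\log(1/\delta))/\varepsilon^2)$ (Theorems 4.1 and 4.2). The lower bound also shows that the main result is optimal in $B$, $\varepsilon$ and $\delta$.
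- Pseudo-dimension cannot give these results. It can be $d-1$ when $p=2$ and $f_x$ is the indicator of a polytope with $O(d)$ facets (Proposition 4.3).
- Three other ways of counting peaks fail, even when imposed together (Proposition 5.4). In particular, the piecewise constant theorem above is false for $p=2$.

**Related work.** The link between oscillations and pseudo-dimension is due to Balcan et al. (2021). Balcan, Nguyen and Sharma (2025) ask for a multi-dimensional counterpart in order to extend their piecewise polynomial analysis. Le, Nguyen and Nguyen (2026) obtain that extension by quantifier elimination. Nguyen and Nguyen (2026) sharpen it to a pseudo-dimension bound of $O(p\log N)+\tilde O(pd)$, with nearly matching lower bounds. Their hypothesis and ours are incomparable. For concave polynomials on convex pieces both apply, and we remove the term $\tilde O(pd)$.

For indicators of convex sets, guarantees with an extra logarithm follow from the scenario approach (Campi and Garatti, 2011). Mohajerin Esfahani, Sutter and Lygeros (2015) extend that approach to finite unions of convex programs. Learning without uniform convergence is known from stochastic convex optimization (Shalev-Shwartz et al., 2010).

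The barrier number of a level set is known in geometry as the clique number of its invisibility graph (Matoušek and Valtr, 1999; Cibulka et al., 2014). Barriers along segments are also the subject of work on linear mode connectivity (Frankle et al., 2020). We know of no earlier sample complexity bound in terms of this quantity.

### 1.1 Technical overview

We cut each sampled utility at a random height, which turns tasks into random compact sets. We then define *critical points* for a list of arbitrary compact sets and prove two facts about them.

1. If any number of sets intersect, then their intersection contains a critical point of at most $p$ of them.
2. Any $p$ sets with barrier number at most $B$ have at most $B^{O(p^2)}$ critical points.

The first half of the sample therefore yields polynomially many candidates, one of which is nearly optimal. The second half selects among them.

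### 1.2 Technical challenges and novelty

A natural plan is to cover each level set by few convex subsets and apply Helly's theorem. This works in the plane, where $18B^3$ subsets suffice (Matoušek and Valtr, 1999). It is impossible for $p\ge4$: there are compact sets with $B=2$ that require arbitrarily many convex subsets (Kojman, Perles and Shelah, 1990; Cibulka et al., 2014, Section 3).

Our new observation is that a first-order optimality condition certifies a barrier. Any two critical points are separated, after a small displacement, in at least one of the $p$ sets. Counting critical points thus becomes a Ramsey problem with $p$ colors. The certificates are half-spaces, which makes the Ramsey bound polynomial in $B$.

The other ingredients are adapted from earlier work. We derive optimality conditions by a quadratic penalty, following McShane (1973). The Ramsey argument follows the method of Alon et al. (2005) and uses a container theorem of Braverman et al. (2019). The statistical step combines sample compression (Littlestone and Warmuth, 1986; Ben-David et al., 2019), selection on a second sample (Hopkins et al., 2022), and localized chaining (Massart and Nédélec, 2006).

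## 2 Preliminaries and problem setting

**Models with hyperparameters.** The sets $\mathcal A\subset\mathbb R^p$ and $\mathcal W\subset\mathbb R^d$ are compact and convex. After a translation, $0\in\mathcal A$. Throughout, each $f_x:\mathcal A\times\mathcal W\to[0,1]$ is upper semicontinuous. The *level set*

$$S_x(t)=\{\alpha\in\mathcal A\mid u_x^*(\alpha)\ge t\}$$

is the projection of $\{f_x\ge t\}$, so it is compact.

**The tuning problem.** For a distribution $\mathcal D$ over tasks, let $F(\alpha)=\mathbb E_{x\sim\mathcal D}\,u_\alpha(x)$. By Fatou's lemma $F$ is upper semicontinuous, so it has a maximizer $\alpha^*$. Write $\operatorname{gap}(\alpha)=F(\alpha^*)-F(\alpha)$.

A tuner sees the functions $u_x^*$ of independently sampled tasks. It must return $\hat\alpha\in\mathcal A$ with $\operatorname{gap}(\hat\alpha)\le\varepsilon$, with probability at least $1-\delta$. As in the original framework, training is exact and we count tasks rather than computation. We make the usual measurability assumptions. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

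### 2.1 Barrier number and connection to oscillations

**Definition 2.1 (Barrier number).** Two points of a set $S$ *see each other* if the segment between them lies in $S$. Let $\omega(S)$ be the largest number of points of $S$ no two of which see each other. The *barrier number* of a function $g$ on a convex domain is $\sup_t\omega(\{g\ge t\})$.

Barrier number one means that $g$ is quasi-concave.

**Lemma 2.2.**

(a) If $p=1$, the barrier number $B$ and the number of oscillations $B'$ of $u_x^*$ satisfy $B-1\le B'\le2B$.

(b) The barrier number of $u_x^*$ is at most that of $f_x$.

*Proof.* (a) By definition, $B'$ is the largest number of discontinuities of the indicator of a level set. On the line, $\omega(S)$ is the number of components of $S$. Each component contributes at most two discontinuities, and there is one between any two components.

(b) Lift points of $S_x(t)$ to points of $\{f_x\ge t\}$. If two lifts see each other, so do their projections. ∎

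## 3 Critical points of level sets

This section gives the tools shared by both upper bounds. Level sets need not have normal vectors, so we use the following substitute.

**Definition 3.1 (Shadows and critical points).** Let $S$ be compact and $s\in S$. A *shadow of $S$ at $s$* is a set $H=\{z\mid\langle a,z-s\rangle>0\}$, with $a=0$ allowed, such that $[s,z]\not\subset S$ for every $z\in H$.

A point $y\in\mathcal A$ is *critical* for compact sets $(S_c)_{c\in J}$ if the following holds for every $\eta>0$. There are points $s_c\in S_c$ with $|s_c-y|\le\eta$, and shadows $H_c$ of $S_c$ at $s_c$, such that

$$Z_\eta(y):=\{z\in\mathbb R^p\mid |z|\le|y|,\ |z-y|\ge\eta\}\ \subset\ \bigcup_{c\in J}H_c.$$

Informally, every straight move from $y$ to another point of no larger norm is blocked by one of the sets. The only critical point of the empty list is $0$.

**Lemma 3.2.** Suppose that compact sets $S_1,\dots,S_k\subset\mathcal A$ have a common point. Then some common point is critical for $(S_i)_{i\in J}$, for some $J\subset[k]$ with $|J|\le p$.

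*Proof.* If $k=0$, take $y=0$. Otherwise let $y_0$ be a common point, and let $z_n$ minimize

$$|z|^2+n\sum_{i=1}^k\operatorname{dist}(z,S_i)^2$$

over $\mathbb R^p$. Comparing with $y_0$ gives $|z_n|\le|y_0|$ and $\operatorname{dist}(z_n,S_i)^2\le|y_0|^2/n$.

Let $s_{n,i}$ be a point of $S_i$ nearest to $z_n$, and put $a_{n,i}=z_n-s_{n,i}$. The set $H_{n,i}=\{z\mid\langle a_{n,i},z-s_{n,i}\rangle>0\}$ is a shadow of $S_i$ at $s_{n,i}$. Indeed, a short step from $s_{n,i}$ toward any point of $H_{n,i}$ decreases the distance to $z_n$, and so leaves $S_i$.

The smooth function $|z|^2+n\sum_i|z-s_{n,i}|^2$ dominates the objective and equals it at $z_n$. Its gradient therefore vanishes at $z_n$, which gives $-z_n=n\sum_i a_{n,i}$. By Carathéodory's theorem for cones,

$$-z_n=\sum_{i\in J_n}\lambda_{n,i}a_{n,i},\qquad\lambda_{n,i}\ge0,\quad|J_n|\le p.$$

Pass to a subsequence along which $J_n=J$ and $z_n\to y$. Then $s_{n,i}\to y$ for every $i$, so $y$ is a common point.

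Fix $\eta>0$. Every $z\in Z_\eta(y)$ satisfies

$$\langle y,y-z\rangle=\tfrac12\left(|y|^2-|z|^2+|y-z|^2\right)\ge\eta^2/2.$$

Since $Z_\eta(y)$ is bounded, we can choose $n$ so that $\langle-z_n,z-z_n\rangle>0$ on all of $Z_\eta(y)$, and $|s_{n,i}-y|\le\eta$ for all $i$. For each $z\in Z_\eta(y)$, some $i\in J$ then has $\langle a_{n,i},z-z_n\rangle>0$. Adding $|a_{n,i}|^2$ shows that $z\in H_{n,i}$. ∎

The next lemma converts pairs of critical points into barriers.

**Lemma 3.3.** Let $y_1,\dots,y_n$ be distinct critical points of $(S_c)_{c\in J}$, with $|y_1|\ge\dots\ge|y_n|$. There are points $s_{i,c}\in S_c$ and shadows $H_{i,c}$ of $S_c$ at $s_{i,c}$ such that, for all $i<j$:

(a) $y_j\in H_{i,c}$ for some $c\in J$;

(b) whenever $y_j\in H_{i,c}$, the points $s_{i,c}$ and $s_{j,c}$ do not see each other in $S_c$.

*Proof.* Apply Definition 3.1 to $y_1,y_2,\dots$ in turn. At step $j$, take $\eta$ smaller than all distances between the points. Also take it so small that the closed $\eta$-ball about $y_j$ lies in each previously chosen shadow that contains $y_j$. This is possible because these shadows are open and finite in number.

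The first requirement puts all later points in $Z_\eta(y_j)$, which gives (a). The second ensures that $y_j\in H_{i,c}$ implies $s_{j,c}\in H_{i,c}$, which gives (b). ∎

**The tuner.** Given tasks $x_1,\dots,x_{2m}$:

1. For $i\le m$, draw $t_i$ uniformly from $(0,1]$ and let $S_i=S_{x_i}(t_i)$.
2. Let $V$ consist of all critical points of all lists of at most $p$ of these sets.
3. Return a point $\hat\alpha\in V$ with the largest average utility on $x_{m+1},\dots,x_{2m}$.

**Lemma 3.4.** Suppose that every list of at most $p$ level sets has at most $R$ critical points. Then for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{gap}(\hat\alpha)=O\left(\sqrt{\frac{p+\log R+\log(1/\delta)}{m}}\right).$$

The implied constant is absolute. The proof is in Appendix A. It remains to bound $R$.

## 4 Piecewise quasi-concave parameter-dependent dual function

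We begin with a case in which the count is easy. Say that $f_x$ has *$N$ quasi-concave pieces* if it is the maximum of $N$ upper semicontinuous quasi-concave functions. For example, a piece may be constant or concave on a compact convex region, and zero elsewhere. Projections preserve convexity, so each $S_x(t)$ is then a union of at most $N$ compact convex sets.

**Theorem 4.1.** Suppose that each $S_x(t)$ is a union of at most $N$ compact convex sets. Then for every $\mathcal D$, with probability at least $1-\delta$,

$$\operatorname{gap}(\hat\alpha)=O\left(\sqrt{\frac{p\log(2N)+\log(1/\delta)}{m}}\right).$$

*Proof.* Apply Lemma 3.3 to $n$ critical points of at most $p$ level sets. Label the index $i$ by recording, for each $c$, a convex piece of $S_c$ that contains $s_{i,c}$. If $i<j$ had the same label, then $s_{i,c}$ and $s_{j,c}$ would see each other for every $c$. This contradicts (a) and (b). Hence $n\le N^p$, and Lemma 3.4 applies. ∎

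The next two results are proved in Appendix B. The first shows that Theorem 4.1 is optimal in all parameters.

**Theorem 4.2.** For all $p,N\ge1$ there is a class with $N$ quasi-concave pieces on which, for $\varepsilon\le1/16$ and $\delta\le1/4$, every tuner needs

$$\Omega\left(\frac{p\log(2N)+\log(1/\delta)}{\varepsilon^2}\right)$$

tasks.

The second shows why the tuner restricts itself to critical points.

**Proposition 4.3.** For every $d\ge2$ there is a class with $p=2$ and $d$ weights, in which each $f_x$ is the indicator of a polytope with $O(d)$ facets, such that $\operatorname{Pdim}(\mathcal U)\ge d-1$. For a suitable $\mathcal D$, every sample of $m$ tasks has an empirical maximizer over $\mathcal A$ with gap at least $1-m/(d-1)$.

By Theorem 4.1, this class can be tuned from $O(\log(2/\delta)/\varepsilon^2)$ tasks for every $d$. The same holds when the tasks are the indicators of all compact convex subsets of a square, where the pseudo-dimension is infinite.

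## 5 Parameter-dependent dual function with bounded barrier number

### 5.1 Main result

**Theorem 5.1.** Suppose that every $u_x^*$ has barrier number at most $B$. This holds in particular if every $f_x$ does. Then for every $\mathcal D$, with probability at least $1-\delta$,

$$\operatorname{gap}(\hat\alpha)=O\left(\sqrt{\frac{p+p^2\log B+\log(1/\delta)}{m}}\right).$$

The term $p^2\log B$ may be replaced by $pB\log(2p)$. The implied constant is absolute.

A function with $B$ quasi-concave pieces has barrier number at most $B$. By Theorem 4.2, the worst-case sample complexity for fixed $p$ is therefore $\Theta(\log(B/\delta)/\varepsilon^2)$, as it is for one hyperparameter. For fixed $B$, the dependence on $p$ is linear up to a factor $\log(2p)$.

### 5.2 Detailed proof

We use the container theorem for half-spaces, stated after taking complements.

**Theorem 5.2 (Braverman et al., 2019, Theorem 2.6).** There is an absolute constant $C_0>0$ with the following property. For every finite $Y\subset\mathbb R^p$ and $0<\tau\le1/2$, there is a family of at most $(p/\tau)^{C_0p}$ subsets of $Y$ such that every half-space $H$ contains a member $Q$ with $|Q|\ge|H\cap Y|-\tau|Y|$.

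**Lemma 5.3.** Let $1\le q\le p$ and let $y_1,\dots,y_n\in\mathbb R^p$ be distinct. For $i\in[n]$ and $c\in[q]$, let $H_{i,c}$ be an open half-space or the empty set. Assume that $y_j\in\bigcup_cH_{i,c}$ whenever $i<j$.

Call $I\subset[n]$ a *$c$-chain* if $y_j\in H_{i,c}$ for all $i<j$ in $I$, and let $b_c$ be the largest size of a $c$-chain. Then

$$n\le(b_1\cdots b_q)^\gamma,\qquad\gamma=(4C_0+4)p.$$

*Proof.* We use induction on $n$. The case $n=1$ is clear. For $n\ge2$, split $[n]$ into an initial segment $I_1$ and a final segment $I_2$, each of size at least $n/3$. Apply Theorem 5.2 to $Y=\{y_j\mid j\in I_2\}$ with $\tau=1/(2p)$. The resulting family has at most $(2p)^{2C_0p}$ members.

For each $i\in I_1$, the sets $H_{i,1},\dots,H_{i,q}$ cover $Y$, so one of them contains at least $|Y|/p$ of its points. That set contains a member $Q$ of size at least $|Y|/(2p)$. By the pigeonhole principle, a single pair $(c,Q)$ serves all $i$ in a large set $I'\subset I_1$. Writing $I''$ for the index set of $Q$, we have

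$$|I'|\ge\frac{n}{3p\,(2p)^{2C_0p}}\ge n(2p)^{-\gamma/2},\qquad|I''|\ge\frac n{6p}.$$

We have $y_j\in H_{i,c}$ for all $i\in I'$ and $j\in I''$. The union of a $c$-chain in $I'$ and a $c$-chain in $I''$ is therefore a $c$-chain. If the largest $c$-chain in $I'$ has size $\xi b_c$, then the largest in $I''$ has size at most $(1-\xi)b_c$.

Put $\Pi=(b_1\cdots b_q)^\gamma$. The induction hypothesis, applied to $I'$ and to $I''$, gives

$$n\le\left(\xi\sqrt{2p}\right)^\gamma\Pi\qquad\text{and}\qquad n\le6p(1-\xi)^\gamma\,\Pi.$$

If $\xi\le1/\sqrt{2p}$, the first inequality gives $n\le\Pi$. Otherwise the second does, because $\gamma\ge4p$ implies

$$6p(1-\xi)^\gamma\le6p\,e^{-2\sqrt{2p}}=3\left(\sqrt{2p}\,e^{-\sqrt{2p}}\right)^2\le3e^{-2}<1.\qquad∎$$

*Proof of Theorem 5.1.* Consider $n$ distinct critical points of level sets $S_1,\dots,S_q$, where $1\le q\le p$. Order them by nonincreasing norm and apply Lemma 3.3. Part (a) is the hypothesis of Lemma 5.3.

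By part (b), if $I$ is a $c$-chain, then no two of the points $s_{i,c}$, $i\in I$, see each other in $S_c$. In particular they are distinct, so $b_c\le\omega(S_c)\le B$. Lemma 5.3 now gives

$$n\le B^{(4C_0+4)p^2}.$$

For the second bound, color each pair $i<j$ by some $c$ with $y_j\in H_{i,c}$. There is no monochromatic clique of size $B+1$. The classical multicolor Ramsey bound gives $n\le q^{qB}$ for $q\ge2$, and $n\le B$ for $q=1$. In both cases $n\le(2p)^{pB}$.

Lemma 3.4 with either value of $R$ completes the proof. The statement about $f_x$ is Lemma 2.2(b). ∎

### 5.3 Other ways of counting peaks

For a continuous function of one variable, oscillations can be controlled by counting local maxima or components of level sets. In higher dimensions one could also count oscillations along each line. None of these can replace the barrier number.

**Proposition 5.4.** There is a class with $p=2$ in which every $u_x^*$ is continuous and has

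- exactly one local maximum,
- connected level sets, and
- at most four oscillations along every line,

and which has the following property. For every $m$ and every tuner using $m$ tasks, some $\mathcal D$ gives $\operatorname{gap}(\hat\alpha)\ge1/3$ with probability at least $1/2$.

The same conclusion holds for a class of $\{0,1\}$-valued utilities that are constant on three connected pieces.

The proof is in Appendix B.

## 6 Applications

We apply Theorem 4.1 to mixing weights $\alpha$ in a compact convex set $\mathcal A\subset\mathbb R^p_{\ge0}$.

**Problem setting.** A task has $T$ labeled examples, each with a loss that is convex and continuous in the model's output. Training may discard $r<T$ examples as outliers. Let $\ell_\alpha(x)$ be the least average loss on the remaining examples. The utility is $\psi_x(\ell_\alpha(x))$, where $\psi_x$ is any nonincreasing, upper semicontinuous function into $[0,1]$. When $\psi_x$ is a step function, the goal is to maximize the fraction of tasks that reach their own target loss.

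**Mixing activation functions.** Given continuous activations $o_1,\dots,o_p$, consider the network

$$z\mapsto\sum_{c=1}^p\alpha_c\sum_{j=1}^ka_{c,j}\,o_c(\langle w_{c,j},z\rangle).$$

Assume that $\sum_j|a_{c,j}|\le1$ for each $c$, that the inner weights lie in a box, and that the width satisfies $k\ge T+1$.

**Mixing graph kernels.** A task supplies positive semidefinite kernel matrices $K_1,\dots,K_p$ on the vertices of its graph. The model is any predictor of norm at most one for the kernel $\sum_c\alpha_cK_c$.

**Corollary 6.1.** In both settings, $O((p+pr\log T+\log(1/\delta))/\varepsilon^2)$ tasks suffice.

*Proof.* We claim that the set $G$ of pairs $(\alpha,v)$, where $v$ is an output vector achievable with mixing weights $\alpha$, is compact and convex.

In the first setting, let $X$ be the matrix of examples. By Carathéodory's theorem, the outputs of branch $c$ form the compact convex set $C_c=\operatorname{conv}\{\pm o_c(Xw)\}$, where $w$ ranges over the box. The claim follows because $G=\{(\alpha,v)\mid v\in\sum_c\alpha_cC_c\}$. In the second setting, $G$ is defined by $vv^\top\preceq\sum_c\alpha_cK_c$. By the Schur complement, this is a linear matrix inequality.

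For each choice of discarded examples, the values of $\alpha$ that achieve a given loss bound form a projection of a compact convex subset of $G$. Theorem 4.1 therefore applies with $N=\binom Tr$. ∎

The bound does not depend on the width, the input dimension or the activations, which need not be piecewise polynomial. These models differ from those of Balcan, Nguyen and Sharma (2025): each activation has its own weights, and the graph model is a kernel predictor.

## 7 Conclusion and future work

The barrier number extends oscillations to several hyperparameters. It is a property of one task at a time, it does not increase under training, and it controls the number of tasks logarithmically.

For fixed $p$ our bounds are tight, but the coefficient of $\log B$ is only determined to lie between $p$ and $p^2$. The condition is sufficient rather than necessary. For example, the complement of a disc has infinite barrier number, and we do not bound the barrier number of deep networks. It would be useful to have a version that ignores shallow barriers, and an efficient implementation of the tuner in structured cases.

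## Appendix A. Proof of Lemma 3.4

Let $S=S_x(t)$, with $x\sim\mathcal D$ and $t$ uniform on $(0,1]$. Define

$$D(\alpha,\beta)=\mathbb E\,(u_\alpha-u_\beta)_+=\Pr[\alpha\in S,\ \beta\notin S],$$

$$\rho(\alpha,\beta)=\mathbb E\,|u_\alpha-u_\beta|=2D(\alpha,\beta)+F(\beta)-F(\alpha).$$

Let $V_k$ be the candidate set built from $k\ge2p$ independent copies of $S$. Each candidate is specified by a set of at most $p$ indices and a position in the lexicographic list of their critical points. There are at most $e^{\Lambda(k)}$ specifications, where $\Lambda(k)=\log R+p\log(ek/p)$. Since $\log(es)\le s$, every $r\in(0,1]$ satisfies

$$\Lambda(k)\le\log R+p\log(4/r)+rk/4.\tag{1}$$

**First step: every point is nearly dominated by a candidate.** We claim that for fixed $\alpha$ and $r>0$,

$$\Pr\left[D(\alpha,\beta)>r\text{ for all }\beta\in V_k\right]\le e^{\Lambda(k)-rk/2}.\tag{2}$$

By Lemma 3.2, some candidate lies in every sampled set that contains $\alpha$. Now fix a specification, and condition on the sets that determine its candidate $\beta$. At least $k/2$ independent sets remain. If $D(\alpha,\beta)>r$, the probability that none of them contains $\alpha$ while missing $\beta$ is at most $e^{-rk/2}$. A union bound over specifications gives (2).

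**Second step: nearly optimal points have small packing numbers.** For $r\in(0,1]$, let $\mathcal A_r=\{\alpha\mid\operatorname{gap}(\alpha)\le r\}$. We claim that every finite $P\subset\mathcal A_r$ with pairwise $\rho$-distances greater than $6r$ satisfies

$$|P|\le6R^2(4/r)^{2p}.\tag{3}$$

Take $k=\lceil(4/r)(\log(2R)+p\log(4/r))\rceil$. By (1), the right side of (2) is at most $1/2$, and $|V_k|\le3R^2(4/r)^{2p}$. Hence, for some outcome of the sample, at least half of the points $\alpha\in P$ have a candidate $\beta$ with $D(\alpha,\beta)\le r$.

For such a pair, $\rho(\alpha,\beta)\le2r+\operatorname{gap}(\alpha)\le3r$. Distinct points of $P$ therefore have distinct candidates, which proves (3).

**Third step: selecting a candidate.** Put $L=p+\log(8R/\delta)$ and $\varepsilon=\sqrt{L/m}$. We may assume $\varepsilon\le1/2$, so $m\ge2p$. Let $K=\lceil\log_2(1/\varepsilon)\rceil$ and $r_j=2^{-j}$. Note that $K^2\varepsilon=O(1)$.

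By (1) with $r=\varepsilon^2$, we have $\Lambda(m)=O(KL)$. Apply (2) to $\alpha^*$ with $r=2(\Lambda(m)+\log(2/\delta))/m$. With probability at least $1-\delta/2$, there is $\beta^*\in V$ with

$$\operatorname{gap}(\beta^*)\le D(\alpha^*,\beta^*)=O(K\varepsilon^2)=O(\varepsilon).$$

Condition on such a set $V$, and fix $\beta^*$.

Let $P_0=\{\alpha^*\}$. For $1\le j\le K$, let $P_j$ be a maximal subset of $\mathcal A_{r_j}$ with pairwise $\rho$-distances greater than $6r_j$. Every $\alpha\in\mathcal A_{r_j}$ is within $6r_j$ of some $\pi_j(\alpha)\in P_j$. By (3), $\log|P_j|=O((j+1)L)$. For $\beta\in V$, let $j(\beta)$ be the largest $j\le K$ with $\beta\in\mathcal A_{r_j}$.

Let $\hat F$ be the average utility on the last $m$ tasks, and put $G=\hat F-F$. Since $\mathbb E(u_\alpha-u_\beta)^2\le\rho(\alpha,\beta)$, Bernstein's inequality gives, with probability at least $1-e^{-\lambda}$,

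$$G(\alpha)-G(\beta)\le\sqrt{2\rho(\alpha,\beta)\lambda/m}+2\lambda/m.$$

Set $\lambda_j=C_1(j+1)L$, and apply this inequality

- to $(\alpha^*,\beta^*)$ with $\lambda_0$;
- to $(\alpha,\pi_{j-1}(\alpha))$ with $\lambda_j$, for all $1\le j\le K$ and $\alpha\in P_j$;
- to $(\beta,\pi_{j(\beta)}(\beta))$ with $\lambda_K$, for all $\beta\in V$.

If $C_1$ is a large absolute constant, all of these hold with probability at least $1-\delta/2$. For $\beta\in V$ and $j=j(\beta)$, sum them along the chain from $\beta$ through $P_j,\dots,P_0$ to $\beta^*$. This gives

$$G(\beta)-G(\beta^*)\le\sqrt{\frac{12r_j\lambda_K}{m}}+\sum_{l=0}^K\sqrt{\frac{24r_l\lambda_l}{m}}+\frac{2(K+2)\lambda_K}{m}.$$

The first term is at most $r_j/4+12\lambda_K/m$. The sum is $O(\varepsilon)$, and $K\lambda_K/m=O(K^2\varepsilon^2)=O(\varepsilon)$. The definition of $j(\beta)$ gives $r_j\le2\operatorname{gap}(\beta)+\varepsilon$. Since $\hat F(\hat\alpha)\ge\hat F(\beta^*)$, we obtain

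$$\operatorname{gap}(\hat\alpha)\le\operatorname{gap}(\beta^*)+G(\hat\alpha)-G(\beta^*)\le\tfrac12\operatorname{gap}(\hat\alpha)+O(\varepsilon).$$

Hence $\operatorname{gap}(\hat\alpha)=O(\varepsilon)$. ∎

## Appendix B. Omitted proofs for Sections 4 and 5

### B.1 Proof of Theorem 4.2

Let $K=2N$ and $\mathcal A=[0,1]^p$. A task is a pair $(c,Z)$, where $c\in[p]$ and $Z\subset[K]$ contains exactly one element of each pair $\{2l-1,2l\}$. Its utility is $\mathbb I\{K\alpha_c\in Z\}$, independently of $w$. This is the indicator of a union of $N$ compact convex sets.

Put $\gamma=4\varepsilon\le1/4$. Under $\mathcal D_0$, the coordinate $c$ and the choices from the pairs are independent and uniform. For $\theta\in[K]^p$, the distribution $\mathcal D_\theta$ differs only in that $\theta_c$ is chosen from its pair with probability $1/2+\gamma$.

Under $\mathcal D_\theta$, each coordinate with $K\hat\alpha_c\ne\theta_c$ adds at least $\gamma/p$ to the gap. Success therefore implies the event $E$ that at least $3p/4$ coordinates are correct.

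Write $\operatorname{kl}$ for binary relative entropy. For $s\le1/2$ we have $\operatorname{kl}(3/4\,\|\,s)\ge\frac16\log(1/s)$, since the difference is decreasing in $s$ and positive at $1/2$.

Let $\theta$ be uniform. If the tasks come from $\mathcal D_0$, the output is independent of $\theta$. By symmetry and the Chernoff bound, $E$ then has probability at most

$$\pi=\Pr[\operatorname{Bin}(p,1/K)\ge3p/4]\le\min\{1/2,\ K^{-p/6}\}.$$

If the tasks come from $\mathcal D_\theta$, then $E$ has probability at least $3/4$. Since $\operatorname{KL}(\mathcal D_\theta\|\mathcal D_0)\le4\gamma^2$, the data processing inequality for $m$ tasks gives

$$4\gamma^2m\ge\operatorname{kl}(3/4\,\|\,\pi)\ge\tfrac1{36}\,p\log K.$$

Finally, compare $\theta=(1,\dots,1)$ with $\theta=(2,\dots,2)$. The two success events are disjoint, and the relative entropy per task is at most $22\gamma^2$. Hence $22\gamma^2m\ge\operatorname{kl}(1-\delta\,\|\,\delta)\ge\frac13\log(1/\delta)$. The two bounds together give the theorem. ∎

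### B.2 Proof of Proposition 4.3

We use the tent map expansion of the parabola (Yarotsky, 2017). Let $\tau(s)=\min\{2s,2-2s\}$ and $\phi(s)=s-s^2$. Take $\mathcal A=[0,1]^2$ and $\mathcal W=[0,1]^d$, and write $w_0=\alpha_1$. For $x\in\{0,\dots,d-2\}$, let $f_x$ be the indicator of the polytope

$$w_l\le\tau(w_{l-1})\quad(1\le l\le d),\qquad\alpha_2\ge\alpha_1-\sum_{l=1}^d4^{-l}w_l,\qquad w_x\le\tfrac12.$$

If $0\le v\le\tau(s)$, then $\phi(s)\ge(v+\phi(v))/4$, with equality exactly when $v=\tau(s)$. The first group of constraints therefore implies

$$\phi(w_0)\ge\sum_{l=1}^d4^{-l}w_l+4^{-d}\phi(w_d).$$

At a point $\alpha=(s,s^2)$, the first two groups of constraints thus hold exactly when $w_l=\tau(w_{l-1})$ for all $l$ and $\phi(w_d)=0$.

Given $I\subset\{0,\dots,d-2\}$, set $w_d=1$ and $w_{d-1}=1/2$. For $l=d-2,\dots,0$, set $w_l=w_{l+1}/2$ if $l\in I$, and $w_l=1-w_{l+1}/2$ otherwise. Then $\alpha_I=(w_0,w_0^2)$ has utility one exactly on the tasks in $I$. So the $d-1$ tasks are shattered.

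Under the uniform distribution the optimal value is one. If $I$ is the set of sampled tasks, then $\alpha_I$ is an empirical maximizer, and $F(\alpha_I)\le m/(d-1)$. ∎

### B.3 Proof of Proposition 5.4

**The class.** Let $\mathcal A=[0,1]\times[-1,3]$. A task consists of a number $M\ge1$ and a continuous, convex, piecewise linear function $g:[0,1]\to[0,2]$. Its utility is

$$u^*(\alpha)=\exp\left(-\alpha_1/10-M|\alpha_2-g(\alpha_1)|\right).$$

From any point, move vertically to the graph of $g$ and then left along the graph. The utility strictly increases on the way. So $(0,g(0))$ is the only local maximum, and the level sets are connected.

On a line, $\log u^*$ is the minimum of a convex function and a concave function. Each level set therefore meets the line in at most two intervals, which gives at most four oscillations.

**The distributions.** Put $K=2^{m+1}$, $\eta=1/(8K^2)$, $M=40/\eta$, and $s_l=l/(2K)$ for $0\le l\le2K$. For $\theta\in[K]$, draw a task as follows.

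1. Let $Z\subset[K]$ contain $\theta$, and each other index independently with probability $1/2$.
2. Set $\xi_{2j-1}=0$ for $j\in Z$. Let all other $\xi_l$ be independent and uniform on $[0,\eta]$.
3. Let $g$ interpolate the values $g(s_l)=s_l^2+\xi_l$ linearly.

The second differences of $g$ are at least $1/(2K^2)-2\eta>0$, so $g$ is convex. The point $(s_{2\theta-1},s_{2\theta-1}^2)$ has utility at least $e^{-1/10}>0.9$ on every task.

Now suppose that $\alpha_1\in[s_{2j-2},s_{2j}]$ with $j\ne\theta$. Given $j\notin Z$, the value $g(\alpha_1)$ is a constant plus a convex combination of two independent uniform variables. Its density is at most $2/\eta$, so the conditional expected utility is at most $(2/\eta)(2/M)=0.1$. Hence $F(\alpha)\le0.55$. Any output with gap below $1/3$ therefore identifies $\theta$.

Let $\theta$ be uniform. Given the sets $Z_1,\dots,Z_m$, it is uniform on their intersection, and the tasks carry no further information about it. The probability of identifying it is at most

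$$\mathbb E\,\frac1{1+\operatorname{Bin}(K-1,2^{-m})}\le\frac{2^m}{K}=\frac12.$$

So the tuner fails with probability at least $1/2$ for some $\theta$.

**The piecewise constant version.** Replace $u^*$ by $\mathbb I\{u^*\ge0.9\}$. The three pieces are a band around the graph of $g$ and the regions above and below it. The optimal value is one. By Markov's inequality, every $\alpha$ with $\alpha_1\in[s_{2j-2},s_{2j}]$ and $j\ne\theta$ has expected utility at most $0.55/0.9<2/3$. The same argument applies. ∎
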